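\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Sd}{\mathcal{S}^d}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\leqdef}{\vcentcolon=}

\allowdisplaybreaks

\title{An optimal Koml\'os--Major--Tusn\'ady theorem\\ for Wishart matrices via Stein's method}
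\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,X_2,\ldots$ be independent standard normal vectors in $\R^d$. We determine how closely the first $n$ partial sums of the matrices $X_iX_i^{\top}-I_d$ can be coupled with a symmetric matrix Brownian motion. For all $d$ and $n$, the smallest expected uniform error in the spectral norm is $d\sqrt{\log(2+n/d)}+\log n$, up to absolute constants. This order is attained by a coupling with a dimension-free exponential tail. The order $d\sqrt{\log(n/d)}$ remains exact for isotropic observations that are Lipschitz images of a Gaussian vector and have uniformly nondegenerate quadratic forms, provided that $d\geq\max(3,\log n)$ and $n/d$ is large. The upper bounds exploit the freedom to add an antisymmetric operator to a Stein kernel. In the Wishart case, we choose this operator from the eigenvectors of the error already committed.
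\end{abstract}

\noindent\textbf{Keywords:} Stein's method; strong approximation; symmetric matrix normal; Wishart distribution.

\noindent\textbf{MSC2020:} 60F17; 60B20; 60F15; 62H10.

\section{Introduction}\label{sec:intro}

A strong approximation places a random walk and a Brownian motion on one probability space so that their paths stay close. Koml\'os, Major and Tusn\'ady \cite{KMT} proved that, for real steps with an exponential moment, the error over $n$ steps can be made of order $\log n$. Their theorem was carried to random vectors by Einmahl \cite{Einmahl} and Zaitsev \cite{Zaitsev}, and Chatterjee \cite{Chatterjee12} gave a proof by Stein's method for the simple random walk. In Zaitsev's bound, $\log n$ is multiplied by a high power of the dimension. Mies and Steland \cite{MiesSteland} obtained a milder dependence on the dimension at the price of a power of $n$. For recent couplings of a single high-dimensional sum, see \cite{CMU,FSWW}.

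The basic matrix-valued random walk of multivariate statistics is the sequence of unnormalized sample covariance matrices $W_k=\sum_{i\leq k}X_iX_i^{\top}$. For standard normal observations in $\R^d$, its Gaussian approximation at one time is well understood. The standardized Wishart matrix $W_n$ approaches the Gaussian orthogonal ensemble (GOE) in total variation when $n/d^3\to\infty$, and this threshold is sharp \cite{BDER,JiangLi}. Wasserstein bounds with the same threshold appear in \cite{Mikulincer,NourdinZheng}. Gaunt and Ouimet \cite{GauntOuimet} recently set up Stein's method for the symmetric matrix normal (SN) distribution, with the aim of keeping the matrix structure that vectorization hides. They compared the Wishart generator of \cite{Bailly} with an Ornstein--Uhlenbeck generator and obtained a Wasserstein bound in the Frobenius norm for every scale matrix. Sequential problems, such as detecting a change in a covariance matrix, call for an approximation of the whole path $(W_k)_{k\leq n}$. Steland and von Sachs \cite{StelandvonSachs} provided one for bilinear forms of $W_k$. To our knowledge, the optimal rate for the matrices themselves has not been determined.

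In this paper, we find that rate in the spectral norm. For standard normal observations and all $d,n\geq1$, we prove that
\begin{equation}\label{eq:intro}
\inf\ \EE\Big[\max_{k\leq n}\|W_k-kI_d-B_k\|_2\Big]\asymp d\sqrt{\log(2+n/d)}+\log n,
\end{equation}
where the infimum runs over all couplings with a Brownian motion $B$ whose unit increments are GOE matrices. Thus the classical term $\log n$ carries no dimensional factor at all. The first term is a lower bound for isotropic subgaussian observations in general, when $d\geq3$ and $n/d$ is large. If also $d\geq\log n$, it is the exact order for a class of Lipschitz images of Gaussian vectors whose coordinates may be dependent. For that class, the Frobenius Wasserstein distance between the paths, divided by $\sqrt n$, vanishes as $d\to\infty$ exactly when $n/(d^3\log d)\to\infty$.

Our starting point is the observation, underlying \cite{GauntOuimet}, that the Stein kernel of a Wishart matrix is an SN covariance operator with a random scale. Ledoux, Nourdin and Peccati \cite{LNP} showed how a Stein kernel produces a transport to the Gaussian law. Adding an antisymmetric operator to the kernel preserves the Stein identity but changes the transport, so it lets us decide where the error goes. We insert this freedom in the dyadic scheme of \cite{KMT} and steer new errors away from the extreme eigenvectors of the accumulated error. Progress is measured by an exponential potential, in the spirit of Spencer's balancing strategy \cite{Spencer}.

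Section~\ref{sec:definitions} fixes the notation. Section~\ref{sec:Stein} turns Stein kernels into couplings. The strong approximations and the lower bound are stated in Section~\ref{sec:main}, and everything is proved in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:definitions}

We write $\Sd$ for the space of real symmetric $d\times d$ matrices. Matrices carry the inner product $\langle A,A'\rangle=\tr(A^{\top}A')$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_2$, and $\preceq$ is the semidefinite order. The Euclidean norm of a vector is $|\cdot|$, and $\|U\|_{L^q}\leqdef(\EE|U|^q)^{1/q}$. For $S,S'\in\Sd$, define the operator
\[
K_{S,S'}A\leqdef(SAS'+S'AS)/2,\qquad A\in\Sd.
\]
For commuting positive definite $S$ and $S'$, this is the covariance operator of the SN law with scales $S,S'$; see \cite{GauntOuimet}. A GOE matrix $G$ is a centered SN matrix with covariance operator $2\,\Id$, so that $\EE e^{\langle A,G\rangle}=e^{\|A\|_F^2}$ for $A\in\Sd$.

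A random vector $X$ is \emph{isotropic} if it is centered with identity covariance. It is \emph{$\kappa$-subgaussian} if $\EE e^{\langle w,X\rangle}\leq e^{\kappa^2|w|^2/2}$ for all $w$.

\begin{definition}[Regular observations]\label{def:regular}
An isotropic random vector $X\in\R^d$ is \emph{$\kappa$-regular} if it has the law of $\varphi(g)$, where $g$ is a standard normal vector of any finite dimension and $\varphi$ is $\kappa$-Lipschitz, and if $\Var(X^{\top}AX)\geq\kappa^{-2}\|A\|_F^2$ for all $A\in\Sd$.
\end{definition}

\begin{remark}
A $\kappa$-regular vector is $\kappa$-subgaussian by Gaussian concentration. The standard normal law and the uniform law on $[-\sqrt3,\sqrt3]^d$ are regular with absolute constants. So is $(X'+g')/\sqrt2$, where $X'$ is any isotropic image of a standard normal vector under a map with bounded Lipschitz constant, and $g'$ is an independent standard normal vector.
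\end{remark}

Given independent copies $X_1,X_2,\ldots$ of an isotropic subgaussian vector $X\in\R^d$, let $W_k\leqdef\sum_{i\leq k}X_iX_i^{\top}$. Let $(B_t)_{t\geq0}$ be the centered Brownian motion in $\Sd$ for which $B_1$ has the covariance operator of $XX^{\top}$. For a coupling of these processes, the error is
\[
R_k\leqdef W_k-kI_d-B_k,\qquad 0\leq k\leq n.
\]
Taking the infimum over all couplings, we set
\[
\KK_2\leqdef\inf\EE\max_{k\leq n}\|R_k\|_2,\qquad \KK_F\leqdef\inf\EE\max_{k\leq n}\|R_k\|_F,\qquad L\leqdef\log(2+n/d).
\]
Note that $\KK_2\leq\KK_F\leq\sqrt d\,\KK_2$ and $d+L\asymp d+\log n$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\kappa$, and they are absolute for normal observations. The symbol $\asymp$ means that both inequalities hold up to such constants.

When $n$ is a power of two, the \emph{dyadic intervals of depth $j$} are the $2^j$ consecutive integer intervals $(a,b]$ of length $\ell_j\leqdef n2^{-j}$ that partition $(0,n]$. The left and right halves of $I=(a,b]$ are $I^-$ and $I^+$. We write $W_I\leqdef W_b-W_a$ and $B_I\leqdef B_b-B_a$.

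\section{Couplings from Stein kernels}\label{sec:Stein}

Let $Y$ be a square-integrable random element of a finite-dimensional Euclidean space, and let $\Theta$ be a finite-dimensional random vector. A square-integrable random operator $\tau$, defined on the same probability space, is a \emph{Stein kernel of $Y$ given $\Theta$} if
\begin{equation}\label{eq:Stein}
\EE\langle Y,\nabla f(\Theta,Y)\rangle=\EE\,\tr\{\tau\,\nabla^2f(\Theta,Y)\},\qquad f\in C_b^2,
\end{equation}
where the derivatives act on the second argument. Since Hessians are symmetric, \eqref{eq:Stein} involves only the quadratic form of $\tau$. This is why the operator $H$ below need not be symmetric.

\begin{proposition}[Coupling in the convex order]\label{prop:coupling}
Let $\tau$ be a Stein kernel of $Y$ given $\Theta$, and let $\Omega$ be a deterministic positive definite operator. Let $H$ be a square-integrable random operator such that $\langle u,Hu\rangle=\langle u,(\tau-\Omega)u\rangle$ for all $u$. Then $(\Theta,Y)$ can be coupled with a vector $Z\sim\mathcal N(0,\Omega)$, independent of $\Theta$, so that
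\[
\EE\,\psi(\Theta,Y-Z)\leq\EE\,\psi(\Theta,HN)
\]
for every measurable $\psi\geq0$ that is convex in its second argument. On the right, $N\sim\mathcal N(0,\Omega^{-1})$ is independent of $(\Theta,H)$.
\end{proposition}

The proof follows the interpolation argument of \cite[Proposition~3.1]{LNP}. A scalar precursor is \cite[Theorem~1.2]{Chatterjee12}, and the related device of modifying a transport by a divergence-free field appears in \cite{CCLZ}.

The next result applies Proposition~\ref{prop:coupling} to the splitting of a Wishart matrix into two halves.

\begin{proposition}[SN approximation of a Wishart splitting]\label{prop:split}
Let $\ell\geq2$ be even, and let $W',W''$ be independent copies of $W_{\ell/2}$ for standard normal observations. Put
\[
W\leqdef W'+W'',\qquad Y\leqdef W'-W'',\qquad \xi\leqdef W/\ell-I_d.
\]
Suppose that $W$ is a function of $\Theta$, and that $\Theta$ and $Y$ are conditionally independent given $W$.
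\begin{enumerate}
\item[(a)] The operator $(8/\ell)K_{W',W''}$ is a Stein kernel of $Y$ given $\Theta$. On the event $\{\|\xi\|_2\leq1\}$,
\begin{equation}\label{eq:Y.subgaussian}
\EE\big[e^{\langle A,Y\rangle/\sqrt\ell}\,\big|\,\Theta\big]\leq e^{16\|A\|_F^2},\qquad A\in\R^{d\times d}.
\end{equation}
\item[(b)] Let the $d\times d$ matrix $\eta$ be any square-integrable function of $\Theta$ with $\eta+\eta^{\top}=2\xi$. Then $(\Theta,Y)$ can be coupled with a matrix $Z$ such that $Z/\sqrt\ell$ is a GOE matrix independent of $\Theta$ and, on $\{\|\xi\|_2\leq1\}$,
\begin{equation}\label{eq:one.step}
\log\EE\big[e^{\langle A,Y-Z\rangle}\,\big|\,\Theta\big]\leq12\,\ell\,\|A\eta\|_F^2+C\big(1+\ell\|\xi\|_2^4+d^2/\ell\big)
\end{equation}
for all $A\in\Sd$ with $\|A\|_F\leq c$.
\end{enumerate}
\end{proposition}

\begin{remark}
The choice of $\eta$ matters. Take $A$ proportional to $e_1e_1^{\top}$. For the symmetric choice $\eta=\xi$, the term $\ell\|A\eta\|_F^2$ is typically of order $d$. For the lower triangular choice, which mimics the Bartlett decomposition, it is of order one. The basis in which $\eta$ is triangular may be chosen after observing $\Theta$.
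\end{remark}

\section{Strong approximation of sample covariance matrices}\label{sec:main}

Our main result is the following. It places no restriction on the relative sizes of $d$ and $n$.

\begin{theorem}[Optimal strong approximation of the Wishart walk]\label{thm:Wishart}
Let $X\sim\mathcal N(0,I_d)$. For all $d,n\geq1$, there is a coupling such that
\begin{equation}\label{eq:main}
\PP\Big(\max_{k\leq n}\|R_k\|_2>C\big(d\sqrt L+\log n+x\big)\Big)\leq e^{-x},\qquad x\geq0.
\end{equation}
Moreover, $\KK_2\asymp d\sqrt L+\log n$. All constants are absolute.
\end{theorem}

The term $d\sqrt L$ is not tied to normal observations, as the next two theorems show.

\begin{theorem}[Upper bound for regular observations]\label{thm:regular}
Let $X$ be $\kappa$-regular. For all $d,n\geq1$, there is a coupling such that
\[
\PP\Big(\max_{k\leq n}\|R_k\|_2>C(d+\log n+x)\sqrt L\Big)\leq e^{-x},\qquad x\geq0.
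\]
\end{theorem}

\begin{theorem}[Lower bound for subgaussian observations]\label{thm:lower}
Let $X$ be isotropic and $\kappa$-subgaussian, and suppose that $d\geq3$ or that $X$ is normal. Under every coupling, with probability at least $1-C\sqrt{d/n}$,
\[
\max_{k\leq n}\|R_k\|_F\geq c\,d^{3/2}\sqrt L,\qquad\text{and hence}\qquad\max_{k\leq n}\|R_k\|_2\geq c\,d\sqrt L.
\]
\end{theorem}

In particular, $\KK_2\asymp d\sqrt L$ and $\KK_F\asymp d^{3/2}\sqrt L$ for $\kappa$-regular observations when $\max(3,\log n)\leq d\leq cn$. The entries of $B_n$ have size $\sqrt n$ and its spectral norm has size $\sqrt{nd}$. At these two scales, we obtain the following thresholds.

\begin{corollary}[Thresholds for the invariance principle]\label{cor:thresholds}
Let $d\to\infty$ and $n=n(d)$, and let $X$ be $\kappa$-regular with $\kappa$ fixed. Then
\[
\frac{\KK_2}{\sqrt{nd}}\to0\iff\frac nd\to\infty,\qquad
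\frac{\KK_2}{\sqrt n}\to0\iff\frac{n}{d^2\log d}\to\infty,\qquad
\frac{\KK_F}{\sqrt n}\to0\iff\frac{n}{d^3\log d}\to\infty.
\]
\end{corollary}

\begin{remark}
By Weyl's inequality, \eqref{eq:main} also couples all the ordered eigenvalues of $W_k-kI_d$ with Dyson's Brownian motion, simultaneously for $k\leq n$. For $\mathcal N(0,\Sigma)$ observations with $\Sigma$ invertible, conjugation by $\Sigma^{1/2}$ gives Theorem~\ref{thm:Wishart} for $W_k-k\Sigma$ in the relative norm $\|\Sigma^{-1/2}\,\cdot\,\Sigma^{-1/2}\|_2$. The Brownian increments are then SN matrices with both scales equal to $\sqrt2\,\Sigma$. We do not prove bounds in terms of the effective rank of $\Sigma$, and our upper bounds do not cover discrete observations.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with four standard estimates; see \cite[Chapters~2 and~4]{Vershynin} for the tools used. The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$ points, and $\|M\|_2\leq2\max_v|v^{\top}Mv|$ for $M\in\Sd$, where $v$ runs over the net.

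Let $X$ be isotropic and $\kappa$-subgaussian. Let $(U_i)$ be either of the sequences $(X_iX_i^{\top}-I_d)$ and $(B_i-B_{i-1})$, and let $|c_i|\leq1$. Bernstein's inequality on the net and Doob's inequality give
\begin{equation}\label{eq:Bernstein}
\bigg\|\max_{k\leq m}\Big\|\sum_{i\leq k}c_iU_i\Big\|_2\bigg\|_{L^q}\leq C(\sqrt{mq}+q),\qquad q\geq d.
\end{equation}
If $m\geq d$ and $q\geq d+L$, then $\{0,\ldots,n\}$ is covered by at most $e^q$ blocks of length $m$. Hence, under every coupling,
\begin{equation}\label{eq:oscillation}
\Big\|\max_{k\leq n}\|R_k-R_{m\lfloor k/m\rfloor}\|_2\Big\|_{L^q}\leq C(\sqrt{mq}+q).
\end{equation}

Next, let $\Gamma$ be a random $d\times p$ matrix with $\EE e^{\langle A,\Gamma\rangle}\leq e^{16\|A\|_F^2}$ for all $A$. Nets give $\EE e^{c\|\Gamma\|_2^2}\leq2\cdot9^{d+p}$. By Jensen's inequality, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:norm}
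\EE e^{c_0w\|\Gamma\|_2^2}\leq e^{w(d+p)/2},\qquad0\leq w\leq1.
\end{equation}
Finally, let $\Lambda$ be a linear map from $\R^{d\times p}$ to a Euclidean space, with operator norm at most $1/12$. Linearizing with an independent standard normal vector $g$, as in \cite{HKZ}, we get
\begin{equation}\label{eq:quadratic}
\EE e^{|\Lambda\Gamma|^2}=\EE e^{\sqrt2\langle\Lambda^*g,\Gamma\rangle}\leq\EE e^{32\|\Lambda^*g\|_F^2}\leq e^{64\,\tr(\Lambda^*\Lambda)}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:coupling}}

Take $N$ independent of $(\Theta,Y,\tau,H)$, and let $Y_s\leqdef\sqrt{1-s^2}\,Y+s\,\Omega N$ for $s\in[0,1]$. Let $f\in C_c^{\infty}$ and $0<s<1$, and evaluate all derivatives of $f$ at $(\Theta,Y_s)$. By \eqref{eq:Stein} and Gaussian integration by parts,
\[
\frac{\rd}{\rd s}\EE f(\Theta,Y_s)=-s\,\EE\,\tr\{(\tau-\Omega)\nabla^2f\}=-s\,\EE\,\tr\{H\nabla^2f\}=-\EE\langle HN,\nabla f\rangle.
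\]
Thus the laws of $(\Theta,Y_s)$ solve the continuity equation with velocity $(0,-u_s)$, where $u_s(\Theta,Y_s)\leqdef\EE[HN\mid\Theta,Y_s]$.

We use the superposition principle \cite[Theorem~8.2.1]{AGS}: if a weakly continuous curve of probability measures solves the continuity equation with a velocity that is square integrable in space and time, then it is the curve of marginals of a random absolutely continuous integral curve of that velocity. We obtain a random curve $(\widehat\Theta,\widehat Y_s)$ with the law of $(\Theta,Y_s)$ for each $s$ and with
\[
\widehat Y_0-\widehat Y_1=\int_0^1u_s(\widehat\Theta,\widehat Y_s)\,\rd s.
\]
The vector $\widehat Y_1\sim\mathcal N(0,\Omega)$ is independent of $\widehat\Theta$. Two applications of Jensen's inequality give
\[
\EE\,\psi(\widehat\Theta,\widehat Y_0-\widehat Y_1)\leq\int_0^1\EE\,\psi\big(\Theta,u_s(\Theta,Y_s)\big)\,\rd s\leq\EE\,\psi(\Theta,HN).
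\]
Hence $(\widehat\Theta,\widehat Y_0,\widehat Y_1)$ is the required coupling.

\subsection{Proof of Proposition~\ref{prop:split}}

(a) We use infinitesimal rotations, as in \cite{ChatterjeeMeckes}. Write $W'=\sum_{i\leq\ell/2}X_iX_i^{\top}$ and $W''=\sum_{\ell/2<j\leq\ell}X_jX_j^{\top}$. Given $W$, the law of $(X_1,\ldots,X_\ell)$ has compact support and is invariant under
\[
(X_i,X_j)\mapsto(X_i\cos t+X_j\sin t,\,-X_i\sin t+X_j\cos t).
\]
For $i\leq\ell/2<j$, this rotation sends $Y$ to
\[
Y+(\cos2t-1)(X_iX_i^{\top}-X_jX_j^{\top})+(\sin2t)\,S_{ij},\qquad S_{ij}\leqdef X_iX_j^{\top}+X_jX_i^{\top}.
\]
For $f\in C^2(\Sd)$, the conditional mean of $f$ at the rotated matrix does not depend on $t$. Differentiating twice at $t=0$ and summing over $i\leq\ell/2<j$ yields
\[
\frac\ell2\,\EE\big[\langle Y,\nabla f(Y)\rangle\mid W\big]=\sum_{i,j}\EE\big[\langle S_{ij},\nabla^2f(Y)S_{ij}\rangle\mid W\big].
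\]
Since $\sum_{i,j}\langle A,S_{ij}\rangle^2=4\,\tr(AW'AW'')$ for $A\in\Sd$, the operator $\tau\leqdef(8/\ell)K_{W',W''}$ is a Stein kernel given $W$. It is a function of $(W,Y)$, so it is also a Stein kernel given $\Theta$.

On $\{\|\xi\|_2\leq1\}$ we have $W',W''\preceq2\ell I_d$, so $\langle A,\tau A\rangle\leq32\ell\|A\|_F^2$. Taking $f=e^{t\langle A,\cdot\rangle}$ shows that $M(t)\leqdef\EE[e^{t\langle A,Y\rangle}\mid W]$ satisfies $M'(t)\leq32\ell t\|A\|_F^2M(t)$ for $t>0$. Integrating up to $t=\ell^{-1/2}$ gives \eqref{eq:Y.subgaussian} for symmetric $A$. A general $A$ may be replaced by its symmetric part.

(b) Let $y\leqdef Y/\ell$. Then $\tau A=2\ell\{(I_d+\xi)A(I_d+\xi)-yAy\}$. As $\tr(\eta A^2)=\tr(\xi A^2)$, Proposition~\ref{prop:coupling} applies with
\[
\Omega=2\ell\,\Id,\qquad HA\leqdef2\ell\,(\eta A+A\eta^{\top}+\xi A\xi-yAy),\qquad N=G/(2\sqrt\ell).
\]
Integrating out the GOE matrix $G$, we obtain
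\begin{align*}
\EE\big[e^{\langle A,Y-Z\rangle}\mid\Theta\big]
&\leq\EE\big[\exp\{\ell\,\|A\eta+\eta^{\top}A+\xi A\xi-yAy\|_F^2\}\mid\Theta\big]\\
&\leq\exp\{12\ell\|A\eta\|_F^2+3\ell\|\xi\|_2^4\|A\|_F^2\}\ \EE\big[\exp\{3\|A\|_F^2\|\gamma\|_2^4/\ell\}\mid\Theta\big],
\end{align*}
where $\gamma\leqdef Y/\sqrt\ell$. Work on $\{\|\xi\|_2\leq1\}$, and suppose that $12\|A\|_F^2\leq c_0/2$. Since $-W\preceq Y\preceq W$, we have $\|\gamma\|_2^2\leq4\ell$. If $c_0\|\gamma\|_2^2\leq2d$, the last exponent is at most $Cd^2/\ell$. Otherwise, it is at most $c_0\|\gamma\|_2^2/2\leq c_0\|\gamma\|_2^2-d$. By \eqref{eq:Y.subgaussian} and \eqref{eq:norm}, the last conditional mean is therefore at most $e^{Cd^2/\ell}+1$. This proves \eqref{eq:one.step}.

\subsection{Proof of the upper bound in Theorem~\ref{thm:Wishart}}

For an ordered orthonormal basis $(o_1,\ldots,o_d)$, call $\sum_ii\,o_io_i^{\top}$ its \emph{rank matrix}. For $M\in\Sd$, choose measurably an eigenbasis in which the eigenvalues are nonincreasing, and let $D_M$ be its rank matrix. Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^d$.

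\begin{lemma}\label{lem:Gibbs}
Let $M\in\Sd$ and $\theta>0$, and let $v$ have the law $\nu_M(\rd v)\propto e^{\theta v^{\top}Mv}\sigma(\rd v)$. Then $D_M^{1/2}v$ is $1$-subgaussian.
\end{lemma}

\begin{proof}
Work in the eigenbasis, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_d$. Let $F(v)=\prod_lv_l^{2k_l}$ be an even monomial, and let $j<i$. The derivative of $v_iv_jFe^{\theta v^{\top}Mv}$ along the rotation field $v_j\partial_i-v_i\partial_j$ has zero $\sigma$-integral. Therefore
\[
(2k_i+1)\EE[v_j^2F]-(2k_j+1)\EE[v_i^2F]=2\theta(\lambda_j-\lambda_i)\EE[v_i^2v_j^2F]\geq0.
\]
Hence $\EE[v_i^2F]\leq(2k_i+1)\EE[v_j^2F]$ for all $j\leq i$. Summing over $j\leq i$ and using $|v|=1$ gives $\EE[iv_i^2F]\leq(2k_i+1)\EE F$. By induction, every even mixed moment of $(\sqrt i\,v_i)_{i\leq d}$ is at most the corresponding moment of a standard normal vector. All other mixed moments vanish by symmetry. Expanding the Laplace transform in a power series finishes the proof.
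\end{proof}

\begin{lemma}\label{lem:basis}
For $M_1,\ldots,M_4\in\Sd$, one can measurably choose an ordered orthonormal basis whose rank matrix $D$ satisfies $D\preceq4D_{M_s}$ for $s=1,\ldots,4$.
\end{lemma}

\begin{proof}
List the first vectors of the four eigenbases, then their second vectors, and so on. Apply the Gram--Schmidt procedure, discarding dependent vectors. Let $\Pi_r$ project onto the first $\min(r,d)$ vectors obtained, and define $\Pi_r^s$ likewise for the eigenbasis of $M_s$. Then $\Pi_{4i}\succeq\Pi_i^s$, so
\[
D=\sum_{r\geq0}(I_d-\Pi_r)\preceq4\sum_{i\geq0}(I_d-\Pi_{4i})\preceq4\sum_{i\geq0}(I_d-\Pi_i^s)=4D_{M_s}.\qedhere
\]
\end{proof}

\paragraph{Step 1: Construction.}
We may increase $n$ to a power of two. Put $p\leqdef\lceil\sqrt L\rceil$, and write $\xi_I\leqdef W_I/|I|-I_d$ for a dyadic interval $I$.

Gaussian integration by parts shows that $2K_{W_n,I_d}$ is a Stein kernel of $W_n-nI_d$; this is the Wishart identity used in \cite{Bailly,GauntOuimet}. We couple $W_n$ with $B_n$ by Proposition~\ref{prop:coupling}, taking $\Omega=2n\,\Id$ and $HA=n(\xi A+A\xi)$ with $\xi=\xi_{(0,n]}$. Then $HN=\sqrt n(\xi G+G\xi)/2$, so \eqref{eq:Bernstein} gives
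\begin{equation}\label{eq:root}
\big\|\,\|R_n\|_2\big\|_{L^q}\leq Cq,\qquad d\leq q\leq n.
\end{equation}

Suppose that $W_I$ and $B_I$ have been constructed for all $I$ of depth $j$, and let $\FF_j$ be the $\sigma$-field they generate. Call a dyadic interval an \emph{anchor} if its depth is a multiple of $p$. To an anchor $J=(a,b]$ of depth at most $j$, attach the basis given by Lemma~\ref{lem:basis} for the four matrices $\pm R_a,\pm R_b$, and let $D^J$ be its rank matrix. For $M\in\Sd$, let $\TT_J(M)$ be the matrix that is lower triangular in this basis and satisfies $\TT_J(M)+\TT_J(M)^{\top}=2M$. For a fixed basis and a GOE matrix $G$, computing in that basis gives
\begin{equation}\label{eq:triangular}
\|\TT_J(M)\|_F\leq\sqrt2\,\|M\|_F,\qquad\EE\big[\TT_J(G)\TT_J(G)^{\top}\big]=4D^J-2I_d\preceq4D^J.
\end{equation}

For $I$ of depth $j$ with $|I|\geq2$, let $J$ be the smallest anchor containing $I$, and put
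\[
\eta_I\leqdef\xi_J+\TT_J(\xi_I-\xi_J).
\]
This matrix is $\FF_j$-measurable and $\eta_I+\eta_I^{\top}=2\xi_I$. Draw $Y_I=W_{I^-}-W_{I^+}$ and $Z_I=B_{I^-}-B_{I^+}$ from the coupling of Proposition~\ref{prop:split}(b), with $\eta=\eta_I$ and with $\Theta$ generating $\FF_j$. Do so conditionally independently for the different intervals of depth $j$. Given $\FF_j$, each $Y_I$ has its correct conditional law given $W_I$, and the $Z_I/\sqrt{|I|}$ are independent GOE matrices. Continuing down to intervals of length one therefore couples the two walks. Brownian bridges fill in $B$ between the integers.

\paragraph{Step 2: Localization.}
Fix $x\geq0$, and let $q\leqdef d+p^2+x$. At most $2e^q$ dyadic intervals have length at least $q$. By \eqref{eq:Bernstein} and Markov's inequality, there is $C_1\geq1$ such that, with probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:good}
|I|\,\|\xi_I\|_2^2\leq C_1q\qquad\text{for all dyadic $I$ with $|I|\geq q$}.
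\end{equation}
Let $m$ be the smallest power of two with $m\geq C_1q$. By \eqref{eq:oscillation}, it suffices to bound $R_k$ at the multiples of $m$. We may thus assume that $m\leq n$ and write $n=2^hm$. Note that $2^h\leq e^L\leq e^q$ and $h\leq2p^2$.

Fix a chain $I_0\supset I_1\supset\cdots\supset I_h$ of dyadic intervals, with $I_j$ of depth $j$. Write $\xi_j$, $\eta_j$ and $\delta_j$ for $\xi_{I_j}$, $\eta_{I_j}$ and $Y_{I_j}-Z_{I_j}$, and set
\[
\chi_j\leqdef\ind\{\ell_i\|\xi_i\|_2^2\leq m\text{ for all }i\leq j\},\qquad
\gamma_j\leqdef\chi_j\sqrt{\ell_j}\,(\xi_{j+1}-\xi_j)=\pm\chi_jY_{I_j}/\sqrt{\ell_j}.
\]
On the event \eqref{eq:good}, $\chi_h=1$. If $\chi_j=1$, then $\|\xi_j\|_2\leq1$. So, by \eqref{eq:Y.subgaussian}, the estimates \eqref{eq:norm} and \eqref{eq:quadratic} apply to $\gamma_j$ conditionally on $\FF_j$. Also,
\begin{equation}\label{eq:convolution}
\sqrt{\ell_j}\,(\xi_j-\xi_r)=\sum_{i=r}^{j-1}2^{-(j-i)/2}\gamma_i\qquad\text{on }\{\chi_j=1\},\quad r\leq j.
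\end{equation}

\paragraph{Step 3: The error between two anchors.}
Let $r<h$ be a multiple of $p$, let $r'\leqdef\min(r+p,h)$, and write $J\leqdef I_r=(a,b]$. Let $k$ be an endpoint of $I_{r'}$. The error at the midpoint of $I_j$ is $\delta_j/2$ plus the average of the errors at its endpoints. Hence
\begin{equation}\label{eq:Schauder}
R_k=(1-t)R_a+tR_b+\Delta,\qquad\Delta\leqdef\sum_j\phi_j\delta_j,
\end{equation}
with deterministic $t\in[0,1]$ and $\phi_j\in[0,1/2]$. Here and until the end of Step~4, sums over $j$ run from $r$ to $r'-1$.

Fix $A\in\Sd$ with $\|A\|_F\leq\varepsilon$, where $\varepsilon>0$ is a small absolute constant. Put $\beta_j\leqdef1+m^2/\ell_j$ and $\psi_j\leqdef12\ell_j\|A\eta_j\|_F^2+C\beta_j$. Applying \eqref{eq:one.step} to $2\phi_jA$ at each depth shows that $\exp\sum_j\chi_j(2\phi_j\langle A,\delta_j\rangle-\psi_j)$ has conditional mean at most one given $\FF_r$. By the Cauchy--Schwarz inequality,
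\[
\EE\big[\chi_{r'}e^{\langle A,\Delta\rangle}\mid\FF_r\big]\leq\chi_r\,\EE\Big[\exp\sum_j\chi_j\psi_j\Bigm|\FF_r\Big]^{1/2}.
\]
The definition of $\eta_j$, the identity \eqref{eq:convolution} and Young's convolution inequality give
\[
\sum_j\chi_j\ell_j\|A\eta_j\|_F^2\leq C\varepsilon^2\ell_r\|\xi_r\|_2^2+C\sum_j\|A\,\TT_J(\gamma_j)\|_F^2.
\]
The map $M\mapsto A\,\TT_J(M)$ on $\Sd$ is $\FF_r$-measurable. By \eqref{eq:triangular}, its operator norm is at most $\sqrt2\,\varepsilon$ and its squared Hilbert--Schmidt norm is at most $2\,\tr(AD^JA)$. We apply \eqref{eq:quadratic} successively to the at most $p$ matrices $\gamma_j$. For $\varepsilon$ small enough, this yields
\begin{equation}\label{eq:epoch}
\EE\big[\chi_{r'}e^{\langle A,\Delta\rangle}\mid\FF_r\big]\leq\chi_r\exp\Big\{Cp\,\tr(AD^JA)+\ell_r\|\xi_r\|_2^2+C\sum_j\beta_j\Big\},
\end{equation}
where $C$ does not depend on $\varepsilon$. Using regular conditional laws, a countable dense set of matrices $A$ and Fatou's lemma, we may assume that \eqref{eq:epoch} holds for all such $A$ at once.

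\paragraph{Step 4: The potential.}
With $\theta\leqdef\varepsilon/p$, define
\[
\Psi(M)\leqdef\Big(\int e^{\theta v^{\top}Mv}\sigma(\rd v)\Big)^p,\qquad M\in\Sd.
\]
This function is a mixture of exponentials of linear forms, so it is convex. A cap of radius $1/4$ has $\sigma$-measure at least $9^{-d}$. Centering such a cap at an extreme eigenvector gives
\begin{equation}\label{eq:potential}
9^{-dp}e^{\varepsilon\|M\|_2/2}\leq\Psi(M)+\Psi(-M)\leq2e^{\varepsilon\|M\|_2}.
\end{equation}

Let $M$ be one of $\pm R_a,\pm R_b$. Let $V$ be a $d\times p$ matrix whose columns are independent with law $\nu_M$, write $\EE_V$ for the integral over $V$, and put $A\leqdef\theta VV^{\top}$. Then
\[
\Psi(M\pm\Delta)=\Psi(M)\,\EE_Ve^{\pm\langle A,\Delta\rangle},\qquad\|A\|_F\leq\varepsilon.
\]
Since $\|V\|_F^2=p$ and $D^J\preceq4D_M$,
\[
p\,\tr(AD^JA)\leq p\,\theta^2\|(D^J)^{1/2}V\|_2^2\,\|V\|_F^2\leq4\varepsilon^2\|D_M^{1/2}V\|_2^2.
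\]
By Lemma~\ref{lem:Gibbs}, the estimate \eqref{eq:norm} applies to $D_M^{1/2}V$. For $\varepsilon$ small enough, it gives
\[
\EE_V\exp\{Cp\,\tr(AD^JA)\}\leq e^{d+p}.
\]
Now let
\[
\Xi_i\leqdef\chi_i\sum_{k\text{ endpoint of }I_i}\{\Psi(R_k)+\Psi(-R_k)\}.
\]
By \eqref{eq:Schauder} and convexity, $\Psi(\pm R_k)\leq\Psi(\pm(R_a+\Delta))+\Psi(\pm(R_b+\Delta))$. Integrating \eqref{eq:epoch} over $V$ and summing over the two endpoints of $I_{r'}$, we obtain
\begin{equation}\label{eq:recursion}
\EE[\Xi_{r'}\mid\FF_r]\leq2\,\Xi_r\exp\Big\{d+p+\ell_r\|\xi_r\|_2^2+C\sum_j\beta_j\Big\}.
\end{equation}

\paragraph{Step 5: Conclusion.}
Let $U\leqdef\sum_r\ell_r\|\xi_r\|_2^2$, where $r$ runs over the multiples of $p$ in $[0,h)$. There are at most $2p$ of them, and $\sum_{j<h}\beta_j\leq h+m\leq Cq$. Iterating \eqref{eq:recursion} and using $\Xi_0\leq4e^{\varepsilon\|R_n\|_2}$ gives
\begin{equation}\label{eq:iterated}
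\EE\big[\Xi_h\,e^{-U-\varepsilon\|R_n\|_2}\big]\leq e^{C(dp+q)}.
\end{equation}
On $\{\chi_h=1\}$, the identity \eqref{eq:convolution} and the Cauchy--Schwarz inequality give
\[
\ell_r\|\xi_r\|_2^2\leq C\Big(2^{-r/2}m+\sum_{i<r}2^{-(r-i)/2}\|\gamma_i\|_2^2\Big).
\]
On that event, therefore, $U\leq Cm+C\sum_{i<h}w_i\|\gamma_i\|_2^2$, with deterministic weights $w_i\in[0,1]$ such that $\sum_iw_i\leq Cp$. By \eqref{eq:norm} and successive conditioning,
\begin{equation}\label{eq:U}
\EE\exp\Big\{c_0\sum_{i<h}w_i\|\gamma_i\|_2^2\Big\}\leq e^{Cdp}.
\end{equation}

Apply Markov's inequality to \eqref{eq:iterated} and \eqref{eq:U} at probability level $e^{-2q}$, and take a union bound over the $2^h\leq e^q$ chains. Together with \eqref{eq:good} and \eqref{eq:potential}, this shows that, outside an event of probability $4e^{-q}$,
\[
\|R_k\|_2\leq2\|R_n\|_2+C(dp+q)\qquad\text{for every multiple $k\leq n$ of $m$}.
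\]
By \eqref{eq:root} and \eqref{eq:oscillation}, it follows that $\max_{k\leq n}\|R_k\|_2\leq C(dp+q)$ outside an event of probability $6e^{-q}$. Since $dp+q\leq C(d\sqrt L+\log n+x)$, replacing $x$ by $x+\log6$ proves \eqref{eq:main}. The coupling does not depend on $x$, so integrating the tail gives the upper bound on $\KK_2$.

\subsection{Proof of Theorem~\ref{thm:regular}}

\begin{lemma}\label{lem:rank.one}
Let $(a_i,u_i,X_i)\in\R\times\R^d\times\R^d$ be independent triples, with arbitrary dependence within each triple. Suppose that $a_i$ and $X_i$ are $\kappa$-subgaussian, that $X_i$ is isotropic, and that $|u_i|\leq1$. If $\max(d,2)\leq q\leq\ell$, then
\[
\bigg\|\Big\|\sum_{i\leq\ell}\big(a_iu_iX_i^{\top}-\EE[a_iu_iX_i^{\top}]\big)\Big\|_F\bigg\|_{L^q}\leq C\sqrt{\ell q}.
\]
\end{lemma}

\begin{proof}
By symmetrization, it suffices to treat $\sum_i\epsilon_ia_iu_iX_i^{\top}$ with independent random signs $\epsilon_i$. Let $T\leqdef\ell/q$, and split $a_i=a_i'+a_i''$ with $a_i'\leqdef a_i\ind\{a_i^2>T\}$. We use twice the fact that $U\geq0$ and $\EE e^U\leq e^{Cq}$ imply $\|U\|_{L^q}\leq Cq$.

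For the large part, $\EE e^{c(a_i')^2}\leq1+\EE[a_i^2e^{ca_i^2}]/T\leq1+C/T$. Hence $\sum_i(a_i')^2$ has $L^q$ norm at most $Cq$. By \eqref{eq:Bernstein}, $\|\sum_iX_iX_i^{\top}\|_2$ has $L^q$ norm at most $C\ell$. The required bound for this part follows from
\[
\Big\|\sum_i\epsilon_ia_i'u_iX_i^{\top}\Big\|_F^2\leq\Big(\sum_i(a_i')^2\Big)\Big\|\sum_iX_iX_i^{\top}\Big\|_2.
\]

For the small part, replace the signs by standard normal variables, at the cost of a constant factor. Let $M\leqdef\sum_i(a_i'')^2X_iX_i^{\top}$. Given the triples, the sum is a centered Gaussian matrix. Its mean squared Frobenius norm is at most $\tr M\leq d\|M\|_2$, and its variance in a direction $A$ is at most $\tr(AMA^{\top})\leq\|M\|_2\|A\|_F^2$. By Gaussian concentration, its Frobenius norm has conditional $L^q$ norm at most $C\sqrt{q\|M\|_2}$. For a unit vector $w$, the bounds $e^s\leq1+se^s$ and $(a_i'')^2\leq T$ give
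\[
\EE e^{c(a_i'')^2\langle w,X_i\rangle^2/T}\leq1+\frac cT\,\EE\big[a_i^2\langle w,X_i\rangle^2e^{c\langle w,X_i\rangle^2}\big]\leq1+\frac CT.
\]
Multiplying over $i$ and summing over a net, we get $\EE e^{c\|M\|_2/T}\leq e^{Cq}$. Thus $\|M\|_2$ has $L^q$ norm at most $CTq=C\ell$, which completes the proof.
\end{proof}

We may again assume that $n$ is a power of two. Let $\Omega$ be the covariance operator of $XX^{\top}$, so that $\Omega\succeq\kappa^{-2}\Id$. Write $X=\varphi(g)$. Let $\widetilde g\leqdef Sg+\sqrt{1-S^2}\,g'$, where $g'$ is a copy of $g$, $S$ is uniform on $[0,1]$, and $g,g',S$ are independent. Put $\widetilde X\leqdef\varphi(\widetilde g)$ and $\Phi\leqdef D\varphi(g)D\varphi(\widetilde g)^{\top}$, so that $\|\Phi\|_2\leq\kappa^2$.

The Gaussian covariance identity states that $\Cov(F(g),F'(g))=\EE\langle\nabla F(\widetilde g),\nabla F'(g)\rangle$ for $F,F'$ in the Gaussian Sobolev space; see \cite[Lemma~5.3]{Chatterjee09}. It shows that
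\[
\tau A\leqdef2\,\mathrm{sym}\big(\Phi A\widetilde XX^{\top}+\Phi^{\top}AX\widetilde X^{\top}\big),\qquad\mathrm{sym}(M)\leqdef(M+M^{\top})/2,
\]
is a self-adjoint Stein kernel of $XX^{\top}-I_d$ with $\EE\tau=\Omega$. For a unit vector $v$, both terms in $\tau(vv^{\top})$ have the form treated in Lemma~\ref{lem:rank.one}, up to the factor $\kappa^2$. Hence, for independent copies $(X_i,\tau_i)$,
\begin{equation}\label{eq:kernel.average}
\bigg\|\Big\|\sum_{i\in I}(\tau_i-\Omega)(vv^{\top})\Big\|_F\bigg\|_{L^q}\leq C\sqrt{|I|\,q},\qquad\max(d,2)\leq q\leq|I|.
\end{equation}

We apply Proposition~\ref{prop:coupling} once, to the whole vector $(X_iX_i^{\top}-I_d)_{i\leq n}\in(\Sd)^n$. This vector has the block diagonal Stein kernel with blocks $\tau_i$. Let $\Upsilon$ be block diagonal with blocks $\tau_i-\Omega$. Let $P_j$ be the projection that averages over the dyadic intervals of depth $j$, and put $P_{-1}\leqdef0$ and $Q_j\leqdef P_j-P_{j-1}$. We choose the dyadic paraproduct
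\[
H\leqdef\sum_{j=0}^{\log_2n}Q_j\Upsilon(P_j+P_{j-1}).
\]
The $j$-th term of $\langle u,Hu\rangle$ equals $\langle P_ju,\Upsilon P_ju\rangle-\langle P_{j-1}u,\Upsilon P_{j-1}u\rangle$. The sum telescopes to $\langle u,\Upsilon u\rangle$, so $H$ is admissible.

Let $q\leqdef d+L+x+1$, and let $m$ be the smallest power of two with $m\geq q$. By \eqref{eq:oscillation}, we may assume that $n=2^hm$ with $h\geq0$ and consider only multiples $k$ of $m$. Note that $h+1\leq CL$. For a unit vector $v$, let $u\leqdef(\ind\{i\leq k\}vv^{\top})_{i\leq n}$. Proposition~\ref{prop:coupling} gives
\begin{equation}\label{eq:direction}
\|v^{\top}R_kv\|_{L^q}\leq\|\langle H^*u,N\rangle\|_{L^q}\leq C\sqrt q\,\big\|\,|H^*u|\,\big\|_{L^q}.
\end{equation}

We have $Q_ju=0$ for $j>h$. For $1\leq j\leq h$, the vector $Q_ju$ is supported on the two halves of a single interval of depth $j-1$. On each half, it equals $vv^{\top}$ times a constant in $[-1,1]$. Let $\alpha_j$ be the maximum of $\ell_j^{-1/2}\|\sum_{i\in I}(\tau_i-\Omega)(vv^{\top})\|_F$ over these two halves $I$, and define $\alpha_0$ likewise with $I=(0,n]$. Then
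\[
H^*u=\sum_{j=0}^hz_j,\qquad z_j\leqdef(\Id+P_{j-1})P_j\Upsilon Q_ju.
\]
The vector $z_j$ has at most $2\ell_j$ nonzero components, each of Frobenius norm at most $2\alpha_j/\sqrt{\ell_j}$. Consequently $|\langle z_i,z_j\rangle|\leq8\cdot2^{-|i-j|/2}\alpha_i\alpha_j$, and $|H^*u|^2\leq C\sum_{j\leq h}\alpha_j^2$.

By \eqref{eq:kernel.average} and Minkowski's inequality in $L^{q/2}$, the right-hand side of \eqref{eq:direction} is at most $Cq\sqrt L$. With $v$ in the net, there are at most $9^dn/m\leq e^{3q}$ pairs $(k,v)$. Together with \eqref{eq:oscillation}, this gives $\big\|\max_{k\leq n}\|R_k\|_2\big\|_{L^q}\leq Cq\sqrt L$. Markov's inequality finishes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

We detect the error at each scale with the trace of a cube, the statistic used in \cite{BDER}. We then add the scales by orthogonality, in the manner of the lower bound for optimal matchings \cite{AKT}.

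The statement is empty unless $n/d$ is large, and we may decrease $n$ to a power of two. For a path $(M_k)$ in $\Sd$ and a dyadic interval $I=(a,a+\ell]$ with $\ell\geq2$, let
\[
h_I(M)\leqdef\frac1\ell\Big(\sum_{k\in I^+}M_k-\sum_{k\in I^-}M_k\Big)=\sum_{i\in I}c_i(M_i-M_{i-1}),\qquad c_i\leqdef\frac{\min(i-a-1,\,a+\ell+1-i)}{\ell}.
\]
Here $0\leq c_i\leq1/2$ and $\sum_ic_i=\ell/4$, so $\sum_ic_i^3\geq\ell/64$. Bessel's inequality for the Haar system gives
\begin{equation}\label{eq:Bessel}
\sum_I|I|\,\|h_I(R)\|_F^2\leq\sum_{k\leq n}\|R_k\|_F^2.
\end{equation}
Let $U_I$ and $V_I$ be the values of $h_I$ on the paths $(W_k-kI_d)$ and $(B_k)$, so that $h_I(R)=U_I-V_I$. By symmetry, $\EE\,\tr V_I^3=0$. By independence and centering, $\EE\,\tr U_I^3=\mu\sum_ic_i^3$, where
\[
\mu\leqdef\EE\,\tr(XX^{\top}-I_d)^3=d(d-1)(d-2)+\EE\big[(|X|^2-d)^2(|X|^2+2d-3)\big].
\]
If $d\geq3$, then $\mu\geq2d^3/9$. If $X$ is normal, then $\mu=d^3+3d^2+4d$. In both cases, $\EE\,\tr U_I^3\geq c\ell d^3$.

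Consider a power of two $\ell$ with $2d\leq\ell\leq d(n/d)^{1/4}$, and let $\mathrm{Av}$ denote the average over the $n/\ell$ dyadic intervals of length $\ell$. For these intervals, the $U_I$ are independent, and so are the $V_I$. By \eqref{eq:Bernstein} with $q=8d$, their spectral norms have $L^8$ norm at most $C\sqrt{\ell d}$. In particular, $\tr U_I^3$ and $\tr V_I^3$ have variance at most $Cd^2(\ell d)^3$. Apply Chebyshev's inequality to each walk separately. Outside an event of probability $C\ell^2/(nd)$, we get
\[
\mathrm{Av}(\tr U_I^3-\tr V_I^3)\geq c\ell d^3,\qquad\mathrm{Av}(\|U_I\|_2^4+\|V_I\|_2^4)\leq C(\ell d)^2.
\]
On the other hand, for $U,V\in\Sd$,
\[
\tr U^3-\tr V^3=\tr\{(U-V)(U^2+UV+V^2)\}\leq2\sqrt d\,\|U-V\|_F\,(\|U\|_2^2+\|V\|_2^2).
\]
The Cauchy--Schwarz inequality now yields $\mathrm{Av}\|h_I(R)\|_F^2\geq cd^3$.

There are at least $cL$ admissible values of $\ell$, and their exceptional probabilities sum to at most $C\sqrt{d/n}$. Outside these events, \eqref{eq:Bessel} gives $n^{-1}\sum_k\|R_k\|_F^2\geq cd^3L$. The theorem follows, since $\|\cdot\|_F\leq\sqrt d\,\|\cdot\|_2$.

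\subsection{Proof of the lower bound in Theorem~\ref{thm:Wishart}}

For any isotropic $\kappa$-subgaussian $X$, the first step of the walk gives
\begin{equation}\label{eq:first.step}
\KK_2\geq\EE\|XX^{\top}-I_d\|_2-\EE\|B_1\|_2\geq d-1-C\sqrt d.
\end{equation}
Now let $X$ be normal. Comparing the largest increments of the $(1,1)$ entries gives
\[
2\KK_2\geq\EE\max_{i\leq n}(X_{i,1}^2-1)-\EE\max_{i\leq n}(B_i-B_{i-1})_{11}\geq c\log n-1-2\sqrt{\log n}.
\]
Also, $\KK_2$ is at least the Wasserstein distance between $\chi_1^2-1$ and $\mathcal N(0,2)$, which is a positive absolute constant. These three bounds imply $\KK_2\geq c(d+\log n)$ for all $d$ and $n$. When $n/d$ is bounded, $d\sqrt L\asymp d$. When $n/d$ is large, Theorem~\ref{thm:lower} gives $\KK_2\geq cd\sqrt L$. Hence $\KK_2\geq c(d\sqrt L+\log n)$ in all cases.

\subsection{Proof of Corollary~\ref{cor:thresholds}}

By \eqref{eq:first.step}, each of the three normalized distances can tend to zero only if $n/d\to\infty$. The three conditions on $n$ also imply that $n/d\to\infty$, so we assume this. Index the normalized distances by $s=1,2,3$ in the order stated. By Theorems~\ref{thm:regular} and~\ref{thm:lower}, the $s$-th eventually lies between
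\[
c\sqrt{d^sL/n}\qquad\text{and}\qquad C\sqrt{d^sL/n}+CL^{3/2}\sqrt{d/n}.
\]
The last term tends to zero. So the $s$-th distance tends to zero if and only if $d^sL/n\to0$. For $s=1$, this follows from $n/d\to\infty$. For $s\in\{2,3\}$, either condition in the equivalence forces $n/d^s\to\infty$, and then $L\asymp\log d+\log(n/d^s)$. Thus $d^sL/n\to0$ if and only if $n/(d^s\log d)\to\infty$.

\end{document}
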